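# Average Cost Temporal–Difference Learning with a Growing Trace

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study average cost TD($\lambda$) with linear function approximation when $\lambda$ changes with time. If $\lambda_t$ tends to one slowly enough, the algorithm converges (with probability 1) to the best approximation of the differential cost that the basis functions allow. The mixing–dependent factor in the error bound of Tsitsiklis and Van Roy is thereby replaced by one. The admissible schedules are described by a series test, and the resulting theorem contains their convergence theorem as a special case. For nonincreasing step sizes and $\lambda_t\to1$, the test is exact: when it fails, the weights converge with probability 0 in every nondegenerate problem. For example, with step sizes $t^{-\alpha}$ and $\lambda_t=1-t^{-\beta}$, where $\alpha,\beta\in(0,1)$, convergence holds if and only if $\beta<\alpha/2$. We also give rates, and a variant whose rate is arbitrarily close to $t^{-1/2}$.

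## 1 Introduction

Temporal–difference learning (Sutton, 1988) fits a linear combination of basis functions to the future costs of a Markov chain, using one observed trajectory. Each prediction error is credited to earlier states, with weights that decay geometrically at a rate $\lambda$. In average cost problems, the function to be fitted is the differential cost.

Tsitsiklis and Van Roy (1997) introduced the average cost algorithm. For fixed $\lambda<1$ and square summable step sizes, they proved convergence with probability 1 to the solution of a projected fixed point equation. That solution is generally not the best approximation available. They bounded its error by the smallest possible error times a factor that depends on the mixing of the chain. The factor tends to one as $\lambda\uparrow1$, but $\lambda=1$ is excluded because the eligibility vector is then unbounded.

Their theorem has since been extended in several directions. Zhang, Zhang, and Maguluri (2021) obtained finite sample bounds, and Xie et al. (2025) did so for arbitrary basis functions. Haque and Maguluri (2024) allowed unbounded noise, and Blaser and Zhang (2024) proved convergence of the tabular iterates to a point. Tian et al. (2026) and Sakha, Kamalapurkar, and Meyn (2026) analyzed variants with improved dependence on conditioning. In these results, the trace decays at a fixed rate below one, so the gap between the limit and the best approximation remains.

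We close this gap by letting $\lambda$ approach one during a single run, with no other change to the algorithm. Our contributions are as follows.

1. We prove convergence with probability 1 under a series test on the step sizes and trace parameters. When $\lambda_t\to1$, the limit is the best approximation of the differential cost.
2. For $\lambda_t\to1$ and nonincreasing step sizes, we prove that the test is necessary. This holds for every individual problem with nonzero cost variance and basis functions that are not all centered.
3. We bound the rate of convergence, and we give a variant that attains the rate $t^{-1/2+\epsilon}$ with memory and work per step proportional to the number of basis functions.

Orthogonal projections of a differential cost function have been obtained before by regeneration: one sets $\lambda=1$ and erases the trace at each visit to a designated state (Konda and Tsitsiklis, 2003; Meyn, 2022, Section 10.4). This is the closest earlier work in its aim. It requires a state that can be recognized, and the trace grows throughout each return time, which can be very long in a large state space. The algorithm studied here observes only costs and basis function values.

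Varying $\lambda$ is not itself new. Yu, Mahmood, and Sutton (2018) vary it in order to keep traces bounded. Duan and Wainwright (2022) study the tradeoff between look–ahead and approximation error for discounted least squares methods. Lengthening a window with the sample size is classical in spectral estimation (Parzen, 1957). Step sizes that are not square summable are treated by Kushner and Yin (2003) and Lauand and Meyn (2024). To our knowledge, convergence of average cost TD with $\lambda_t\to1$, and the exact condition for it, have not been established before.

Section 2 defines the algorithm, and Section 3 states and proves the main theorem. Section 4 concerns approximation error and rates. Section 5 treats the variant, and Section 6 concludes.

## 2 Temporal–Difference Learning with a Growing Trace

Let $i_0,i_1,\ldots$ be a Markov chain on a finite set $S$, with transition matrix $P=(p(i,i'))$ and an arbitrary initial distribution. Let $g(i)$ be the cost incurred at state $i$.

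**Assumption 1** *The chain is irreducible and aperiodic.*

We write $\pi$ for the invariant distribution, $E_0$ for steady–state expectation, and $e$ for the vector of ones. The average cost is $\mu^*=\pi'g$. The differential cost functions, which solve Poisson's equation $J=g-\mu^*e+PJ$, are the functions that differ by a constant from

$$J^*=\sum_{k=0}^\infty P^k(g-\mu^*e).$$

Each state has a vector $\phi(i)\in\mathbb R^K$ of basis function values. These vectors are the rows of a matrix $\Phi$.

**Assumption 2** *The matrix $\Phi$ has full column rank, and its range does not contain $e$.*

Let $D=\mathrm{diag}(\pi)$, $\|J\|_D^2=J'DJ$, and $\mathcal P=I-e\pi'$. Assumption 2 says that $\mathcal P\Phi$ has full column rank. As in Tsitsiklis and Van Roy (1997), the error of a weight vector is its distance from the set of differential cost functions:

$$\mathcal E(r)=\min_{a\in\mathbb R}\|\Phi r-J^*-ae\|_D=\|\mathcal P\Phi r-J^*\|_D .$$

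Starting from deterministic $\mu_0$ and $r_0$, and from $z_{-1}=0$, the algorithm performs the updates

$$
\begin{aligned}
z_t&=\lambda_tz_{t-1}+\phi(i_t),\\
d_t&=g(i_t)-\mu_t+\big(\phi(i_{t+1})-\phi(i_t)\big)'r_t,\\
r_{t+1}&=r_t+\gamma_td_tz_t,\\
\mu_{t+1}&=(1-\eta_t)\mu_t+\eta_tg(i_t).
\end{aligned}\tag{1}
$$

The total weight carried by $z_t$ will be called its *horizon*. It is given by

$$m_t=\lambda_tm_{t-1}+1,\qquad m_{-1}=0 .$$

If $\lambda_t<1$ is nondecreasing, induction gives $m_t\le1/(1-\lambda_t)$. If the increments of $1/(1-\lambda_t)$ tend to zero, then $m_t\sim1/(1-\lambda_t)$. Indeed, in that case $\sum_t(1-\lambda_t)=\infty$, and $x_t=(1-\lambda_t)m_t-1$ satisfies $x_t=(\lambda_t+o(1-\lambda_t))x_{t-1}+o(1-\lambda_t)$.

Let $\Gamma_t=\sum_{s<t}\gamma_s$.

**Assumption 3** *(a) The step sizes $\gamma_t$ are positive and deterministic, with $\gamma_t\to0$ and $\Gamma_t\to\infty$.*

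*(b) We have $\eta_t=c\gamma_t$ for a constant $c>0$.*

*(c) The parameters $\lambda_t\in[0,1]$ are deterministic and converge to some $\lambda\in[0,1]$. There are constants $C_0$ and $\kappa\in[0,c)$ such that*

$$|\log(m_t/m_s)|\le C_0+\kappa(\Gamma_t-\Gamma_s),\qquad s\le t .$$

The last inequality asks that the horizon change more slowly than $\mu_t$ forgets its past. It is automatic when $\lambda<1$, since $m_t$ is then bounded. It also holds, for every $c$, if $\gamma_t=(t+1)^{-\alpha}$ with $0<\alpha<1$ and $m_t\sim t^\beta(\log t)^{-p}$.

## 3 Convergence Result

We divide time into blocks over which the step sizes sum to approximately one. Let

$$t_j=\min\{t\mid\Gamma_t\ge j\},\qquad B_j=\{t\mid t_j\le t<t_{j+1}\},\qquad V_j=\sum_{t\in B_j}\gamma_t^2m_t^2 .$$

We have $\sum_{t\in B_j}\gamma_t\to1$, and we disregard the finitely many blocks that may be empty. Our test is

$$\sum_j\exp(-\epsilon/V_j)<\infty\qquad\text{for every }\epsilon>0. \tag{2}$$

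It has the form of Prokhorov's (1959) criterion for the strong law of large numbers.

Let $\Pi=\Phi(\Phi'D\Phi)^{-1}\Phi'D$. For $\lambda<1$, the TD($\lambda$) operator can be written as

$$T^{(\lambda)}J=J+\sum_{k=0}^\infty\lambda^kP^k(g-\mu^*e+PJ-J).$$

Finally, define

$$\delta(i,i')=J^*(i')-(PJ^*)(i)=g(i)-\mu^*+J^*(i')-J^*(i),$$

and let $\sigma^2=E_0[\delta(i_0,i_1)^2]$ and $\bar\phi=E_0[\phi(i_0)]$. We call the problem *nondegenerate* if $\sigma^2>0$ and $\bar\phi\ne0$. The number $\sigma^2$ is the asymptotic variance of the costs. It is positive, for instance, whenever $P$ has positive entries and $g$ is not constant.

**Theorem 1** *Let Assumptions 1, 2, and 3 hold.*

*(a) If (2) holds, then with probability 1, $\mu_t$ converges to $\mu^*$ and $r_t$ converges to a deterministic vector $r^*_\lambda$.*

*(b) For $\lambda<1$, this vector is the unique solution of $\Pi T^{(\lambda)}(\Phi r)=\Phi r$. For $\lambda=1$, it is the unique minimizer of $\mathcal E(r)$.*

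*(c) Suppose that $\lambda=1$, that $\gamma_t$ is nonincreasing, and that the problem is nondegenerate. If (2) fails, then the probability that $r_t$ converges to any finite limit is zero.*

Since $e^{-\epsilon/V}\le V/\epsilon$, the test holds whenever $\sum_t\gamma_t^2m_t^2<\infty$. Taking $\lambda_t$ constant therefore recovers Theorem 1 of Tsitsiklis and Van Roy (1997) in full.

For an example with $\lambda=1$, let $\gamma_t=(t+1)^{-\alpha}$ and, for large $t$, let $1-\lambda_t=t^{-\beta}(\log t)^p$, where $\alpha,\beta\in(0,1)$. Then $V_j$ is of order $j^{(2\beta-\alpha)/(1-\alpha)}(\log j)^{-2p}$. In every nondegenerate problem, the weights thus converge if and only if

$$\beta<\alpha/2,\qquad\text{or}\qquad\beta=\alpha/2\ \text{ and }\ p>1/2 .$$

### 3.1 Preview of Proof

The expected update has a limit even when $\lambda_t\to1$, because the correlations between basis functions and later temporal differences are summable. The individual updates, however, are of size $\gamma_tm_t$, so the bounded–coefficient theorem used for fixed $\lambda$ does not apply. We will show that their accumulated fluctuation over block $j$ has Gaussian tails on the scale $\sqrt{V_j}$, apart from a term driven by $m_t(\mu_t-\mu^*)$. This leads to part (a).

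For part (c), we perturb the transition probabilities by an amount of order $1/m_t$ during one block. The average cost shifts by a similar amount, and the trace magnifies the shift into a displacement of $r_t$ that does not vanish. A change of measure shows that the original chain produces such a displacement with probability at least of order $e^{-\epsilon/V_j}$.

With Section 5 in mind, the next two subsections allow any eligibility vectors of the form

$$z_t=\sum_{s=0}^tw_{t,s}\phi(i_s),\qquad w_{t,s}\text{ deterministic},\quad|w_{t,s}|\le1. \tag{3}$$

For algorithm (1), $w_{t,s}=\lambda_{s+1}\cdots\lambda_t$ and $\sum_sw_{t,s}=m_t$. Assumption 3(c) is not used in those two subsections.

### 3.2 Preliminaries

Let $\mathcal F_t$ be generated by $i_0,\ldots,i_t$, and let $M=1+\max_i\|\phi(i)\|$. Unsubscripted norms are Euclidean or induced Euclidean norms. The letter $C$ denotes deterministic constants that may change from line to line. They do not depend on time indices or on the parameters $x,R,\epsilon,v$ used below.

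By Assumption 1, there is some $\rho\in(0,1)$ such that

$$\|P^kf-(\pi'f)e\|_\infty\le C\rho^k\|f\|_\infty\qquad\text{for all }f\text{ and }k. \tag{4}$$

Define a column vector $\theta_t$, a row vector $F_t$, and matrices $L_k$ and $H_t$ by

$$\theta_t=\begin{bmatrix}1\\r_t\end{bmatrix},\qquad F_t=\big[\,g(i_t)-\mu^*\quad\ \phi(i_{t+1})'-\phi(i_t)'\,\big],$$

$$L_k=E_0[\phi(i_0)F_k],\qquad H_t=\sum_{s=0}^tw_{t,s}L_{t-s}.$$

Then $d_t=F_t\theta_t+\mu^*-\mu_t$. Since $E_0[F_t]=0$, Equation (4) gives $\|L_k\|\le C\rho^k$. Our first lemma identifies the limit.

**Lemma 1** *For $\lambda\in[0,1]$, write $\sum_{k\ge0}\lambda^kL_k=[\,b\ \ A\,]$, where $b$ is the first column. Then $A$ is negative definite, and $r^*_\lambda=-A^{-1}b$ is the vector described in Theorem 1(b).*

**Proof:** We have $L_k=\Phi'DP^k\,[\,g-\mu^*e\ \ \ (P-I)\Phi\,]$. Suppose that $\lambda<1$, and put $f=\Phi r$. Then $Ar+b=\Phi'D(T^{(\lambda)}f-f)$, which vanishes exactly when $\Pi T^{(\lambda)}f=f$. Moreover,

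$$-r'Ar=\frac{1-\lambda}{2}\sum_{k=0}^\infty\lambda^kE_0\big[(f(i_{k+1})-f(i_0))^2\big].$$

For $r\ne0$, the function $f$ is not constant, so the first term is positive by irreducibility.

For $\lambda=1$, the series for $A$ telescopes. Using $\pi'J^*=0$, we obtain

$$A=-\Phi'D\mathcal P\Phi=-(\mathcal P\Phi)'D(\mathcal P\Phi),\qquad b=\Phi'DJ^*=(\mathcal P\Phi)'DJ^* .$$

Thus $A$ is negative definite, and $Ar+b=0$ is the system of normal equations for minimizing $\mathcal E$. **q.e.d.**

The next lemma uses a standard martingale decomposition for dependent noise (see Benveniste, Métivier, and Priouret, 1990; Kushner and Yin, 2003). From here on, $\mathcal I=\{s,\ldots,\bar s-1\}$ denotes a deterministic time interval.

**Lemma 2** *Let $Y_t$ be bounded $\mathcal F_{t+1}$–measurable matrices with at most $K$ rows, and let $X_t$ be adapted vectors. Let $a,\ell\in[0,\infty)^{\mathcal I}$ and $\varrho\in(0,1)$ be deterministic, let $R>0$ be $\mathcal F_s$–measurable, and let $\tau\in[s,\bar s]$ be a stopping time. Suppose that, whenever $s\le t<\tau$ and $t\le u<\bar s$,*

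$$\|E[Y_u|\mathcal F_t]\|+\|E[Y_u|\mathcal F_{t+1}]\|\le a_u\varrho^{u-t},\qquad\|X_t\|\le R,\qquad\|X_{t+1}-X_t\|\le R\ell_t .$$

*Then, for $x\ge1$, with probability at least $1-2Ke^{-x^2}$ given $\mathcal F_s$,*

$$\max_{s\le t\le\tau}\Big\|\sum_{u=s}^{t-1}Y_uX_u\Big\|\le CR\|a\|(x+\|\ell\|),$$

*where $C$ depends only on $K$ and $\varrho$.*

**Proof:** Let $G_t=\sum_{u=t}^{\bar s-1}E[Y_u|\mathcal F_t]$ and $\bar a_t=\sum_{u=t}^{\bar s-1}\varrho^{u-t}a_u$. The triangle inequality gives $\|\bar a\|\le\|a\|/(1-\varrho)$. The matrices

$$N_{t+1}=Y_t+G_{t+1}-G_t=\sum_{u=t}^{\bar s-1}\big(E[Y_u|\mathcal F_{t+1}]-E[Y_u|\mathcal F_t]\big)$$

are martingale differences. For $t<\tau$, each of $G_t$, $G_{t+1}$, and $N_{t+1}$ has norm at most $\bar a_t$. For $s<t\le\tau$, summation by parts gives

$$\sum_{u=s}^{t-1}Y_uX_u=\sum_{u=s}^{t-1}N_{u+1}X_u+G_sX_s-G_tX_{t-1}+\sum_{u=s}^{t-2}G_{u+1}(X_{u+1}-X_u).$$

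The last three terms have total norm at most $R\|\bar a\|(2+\|\ell\|)$. The first, stopped at $\tau$, is a martingale with increments bounded by $R\bar a_u$. By the maximal Azuma–Hoeffding inequality, the conditional probability that a given coordinate ever exceeds $\sqrt2\,xR\|\bar a\|$ in absolute value is at most $2e^{-x^2}$. A union bound finishes the proof. **q.e.d.**

In particular, let $f$ be $g-\mu^*e$ or $\phi-\bar\phi$, and let $a_u$ be deterministic real numbers. Taking $X_t=1$ and using (4), we find that with conditional probability at least $1-2Ke^{-x^2}$,

$$\max_{s\le t\le\bar s}\Big\|\sum_{u=s}^{t-1}a_uf(i_u)\Big\|\le Cx\|a\|. \tag{5}$$

Integrating this tail bound shows that the left–hand side has conditional expectation at most $C\|a\|$.

We apply (5) to the average cost estimate. Let $q_{s,t}=\prod_{u=s}^{t-1}(1-\eta_u)$, and note that $q_{t_j,t_{j+1}}\to e^{-c}$. Define $y_0=1$ and

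$$y_{t+1}=(1-\eta_t)^2y_t+\eta_t^2 .$$

Since $\eta_t\to0$ and $\sum_t\eta_t=\infty$, we have $y_t\to0$.

**Lemma 3** *Let $x\ge1$.*

*(a) For each $t$, we have $|\mu_t-\mu^*|\le Cx\sqrt{y_t}$ with probability at least $1-2Ke^{-x^2}$.*

*(b) If $j$ is large and $\mathcal I\subseteq B_j$, then with probability at least $1-2Ke^{-x^2}$ given $\mathcal F_s$,*

$$\max_{s\le t\le\bar s}\big|\mu_t-\mu^*-q_{s,t}(\mu_s-\mu^*)\big|\le Cx\Big(\sum_{u\in\mathcal I}\gamma_u^2\Big)^{1/2}.$$

**Proof:** We have

$$\mu_t-\mu^*=q_{s,t}(\mu_s-\mu^*)+\sum_{u=s}^{t-1}\eta_uq_{u+1,t}(g(i_u)-\mu^*).$$

For (a), take $s=0$, observe that $y_t=q_{0,t}^2+\sum_{u<t}\eta_u^2q_{u+1,t}^2$, and use (5). For (b), write $q_{u+1,t}=q_{s,t}/q_{s,u+1}$. For large $j$, these products lie in $[e^{-2c},1]$, so (5) with $a_u=\eta_u/q_{s,u+1}$ gives the result. **q.e.d.**

We now turn to the weights. Define $\xi_{s,t}$ by

$$r_t-r_s=\sum_{u=s}^{t-1}\gamma_uH_u\theta_u+\sum_{u=s}^{t-1}\gamma_uz_u(\mu^*-\mu_u)+\xi_{s,t}. \tag{6}$$

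**Lemma 4** *Let $Z_t\ge1$ be deterministic, and let $V=\sum_{t\in\mathcal I}\gamma_t^2Z_t^2$. Let $x\ge1$, and let $R\ge1$ be $\mathcal F_s$–measurable. With probability at least $1-2Ke^{-x^2}$ given $\mathcal F_s$, the following holds for all $t\in[s,\bar s]$: if $\|z_u\|\le Z_u$ for all $u\in\mathcal I$, and $\|\theta_u\|\le R$ for $s\le u<t$, then*

$$\|\xi_{s,t}\|\le CR(x\sqrt V+V).$$

**Proof:** We have $\xi_{s,t}=\sum_{u=s}^{t-1}Y_u\theta_u$, where $Y_u=\gamma_u(z_uF_u-H_u)$. For $t\le u$, let $z_{u|t}=\sum_{k\le t}w_{u,k}\phi(i_k)$, which is $\mathcal F_t$–measurable. Then

$$E[z_uF_u|\mathcal F_t]-H_u=z_{u|t}E[F_u|\mathcal F_t]-\sum_{k\le t}w_{u,k}L_{u-k}+\sum_{t<k\le u}w_{u,k}\big(E[\phi(i_k)F_u|\mathcal F_t]-L_{u-k}\big).$$

The matrix $E[\phi(i_k)F_u|\mathcal F_k]$ is a function of $i_k$, with norm at most $C\rho^{u-k}$ and steady–state mean $L_{u-k}$. By (4), each term of the last sum therefore has norm at most $C\rho^{u-t}$. It follows that

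$$\|E[Y_u|\mathcal F_t]\|\le C\gamma_u\big(\|z_{u|t}\|+1+u-t\big)\rho^{u-t}. \tag{7}$$

Let $\tau$ be the first $t\in\mathcal I$ such that either $\|\theta_t\|>R$, or $\|z_{u|t}\|>Z_u+M(u-t)$ for some $u\in[t,\bar s)$. Set $\tau=\bar s$ if there is no such $t$. This is a stopping time. The second alternative never occurs on a path with $\|z_u\|\le Z_u$ throughout $\mathcal I$, because $\|z_u-z_{u|t}\|\le M(u-t)$.

Suppose that $t<\tau$. Then $\|z_t\|\le Z_t$, so $\|Y_t\|\le C\gamma_tZ_t$. For $u>t$, we also have $\|z_{u|t+1}\|\le\|z_{u|t}\|+M$. Since $\eta_t\le1$ eventually, $|\mu_t|$ has a deterministic bound, and hence $\|\theta_{t+1}-\theta_t\|\le CR\gamma_tZ_t$. These facts and (7) verify the hypotheses of Lemma 2, with $X_t=\theta_t$, $a_t=\ell_t=C\gamma_tZ_t$, and $\varrho=\sqrt\rho$. **q.e.d.**

The constants in (5), Lemma 3(b), and Lemma 4 depend on $P$ only through the constants in (4). Furthermore, their proofs use the law of the chain only from time $s$ onward. Both observations will be needed for part (c).

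### 3.3 A Result on Stochastic Approximation

The following result converts the block estimates into convergence. It does not assume that the weights or the eligibility vectors are bounded.

**Theorem 2** *Let Assumptions 1, 3(a), and 3(b) hold, and let $z_t$ have the form (3). Let $H=[\,b\ \ A\,]$ with $A$ negative definite, and put $r^*=-A^{-1}b$. Given deterministic numbers $Z_t\ge1$ and $x_j\ge1$ with $\sum_je^{-x_j^2}<\infty$, define*

$$\epsilon_j=x_j\Big(\sum_{t\in B_j}\gamma_t^2Z_t^2\Big)^{1/2}+\max_{t\in B_j}\big(\|H_t-H\|+Z_t|\mu_t-\mu^*|\big).$$

*Suppose that, with probability 1, $\epsilon_j\to0$ and $\|z_t\|\le Z_t$ for all large $t$. Then there is some $\chi<1$ such that, with probability 1, for all large $j$,*

$$\|r_{t_{j+1}}-r^*\|\le\chi\|r_{t_j}-r^*\|+C\epsilon_j,\qquad\max_{t\in B_j}\|r_t-r^*\|\le2\|r_{t_j}-r^*\|+C\epsilon_j .$$

*In particular, $r_t\to r^*$ with probability 1.*

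**Proof:** Apply Lemma 4 with $\mathcal I=B_j$, $s=t_j$, $x=x_j$, and

$$R=2(1+\|r^*\|+\|r_s-r^*\|).$$

By the Borel–Cantelli lemma, its conclusion holds for all large $j$, with probability 1. Fix such a path and a large $j$.

Let $t\in[s,t_{j+1}]$, and suppose that $\|\theta_u\|\le R$ for $s\le u<t$. Since $H\theta_u=A(r_u-r^*)$, Equation (6) gives

$$\Big\|r_k-r_s-\sum_{u=s}^{k-1}\gamma_uA(r_u-r^*)\Big\|\le CR\epsilon_j,\qquad s\le k\le t .$$

The step sizes in the block sum to at most 2, so the discrete Gronwall inequality yields

$$\Big\|r_t-r^*-\prod_{u=s}^{t-1}(I+\gamma_uA)(r_s-r^*)\Big\|\le CR\epsilon_j. \tag{8}$$

Negative definiteness gives some $a>0$ with $\|I+\gamma A\|\le1-a\gamma$ for all small $\gamma>0$. Thus (8) implies $\|\theta_t\|\le R/2+CR\epsilon_j\le R$. By induction, (8) holds for all $t\in[s,t_{j+1}]$.

At $t=t_{j+1}$, the matrix product has norm at most $e^{-a/2}$. Substituting the value of $R$ and using $\epsilon_j\to0$, we obtain both inequalities, with any $\chi\in(e^{-a/2},1)$. **q.e.d.**

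### 3.4 Proof of Theorem 1(a) and (b)

Let $H=\sum_k\lambda^kL_k$ and $Z_t=Mm_t$, so that $\|z_t\|\le Z_t$. For each $k$, we have $w_{t,t-k}\to\lambda^k$. Dominated convergence gives $H_t\to H$.

By (2), $V_j\to0$, and there are indices $j_1<j_2<\cdots$ such that $\sum_{j\ge j_l}e^{-1/(lV_j)}\le2^{-l}$. Set $x_j^2=\max\{1,1/(lV_j)\}$ for $j_l\le j<j_{l+1}$, and $x_j=1$ for $j<j_1$. Then

$$\sum_je^{-x_j^2}<\infty,\qquad x_j\sqrt{V_j}\to0 .$$

It remains to show that $m_t|\mu_t-\mu^*|\to0$. By Assumption 3(c), $m_t$ varies by at most a constant factor over $[t_j,t_{j+1}]$. Lemma 3(b) and the Borel–Cantelli lemma show that, with probability 1, for all large $j$,

$$|\mu_t-\mu^*|\le q_{t_j,t}|\mu_{t_j}-\mu^*|+Cx_j\sqrt{V_j}/m_{t_j},\qquad t_j\le t\le t_{j+1}. \tag{9}$$

Fix $c_1\in(\kappa,c)$. Eventually $q_{t_j,t_{j+1}}\le e^{-c_1}$, while $m_{t_j}/m_{t_l}\le Ce^{\kappa(j-l)}$ for $l\le j$. Iterating (9) from a sufficiently large $j_0$ gives

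$$m_{t_j}|\mu_{t_j}-\mu^*|\le Ce^{-(c_1-\kappa)(j-j_0)}m_{t_{j_0}}|\mu_{t_{j_0}}-\mu^*|+C\sum_{l=j_0}^{j-1}e^{-(c_1-\kappa)(j-l)}x_l\sqrt{V_l}.$$

The right–hand side tends to zero, and (9) extends the conclusion to all $t$. In particular, $\mu_t\to\mu^*$. Theorem 2 now gives convergence of $r_t$, and Lemma 1 identifies the limit. **q.e.d.**

### 3.5 Proof of Theorem 1(c)

Let $H=\sum_kL_k$. Since $\lambda_t\to1$, we have $m_t\to\infty$. Since $\sum_sw_{t,s}^2\le m_t$, Equation (5) gives

$$E\|z_t-m_t\bar\phi\|\le C\sqrt{m_t}. \tag{10}$$

*Step 1: We may assume that $\gamma_tm_t\to0$.* Suppose that $\gamma_tm_t$ is bounded away from zero along a subsequence. By (10) and Lemma 3(a), we can thin the subsequence so that $z_t/m_t\to\bar\phi$ and $\mu_t\to\mu^*$ along it, with probability 1.

We can also make its gaps tend to infinity. Assumption 1 then implies that every possible transition occurs as $(i_t,i_{t+1})$ infinitely often along the subsequence, with probability 1.

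If $r_t\to r$ on such a path, then $\gamma_td_tz_t\to0$. As $\bar\phi\ne0$, we get $d_t\to0$ along the subsequence. Hence

$$g(i)-\mu^*+\phi(i')'r-\phi(i)'r=0\qquad\text{whenever }p(i,i')>0 .$$

Averaging over $i'$ shows that $\Phi r$ solves Poisson's equation, so $\Phi r-J^*$ is constant. Then $\delta$ vanishes on all possible transitions, contrary to $\sigma^2>0$. This proves (c) in this case.

*Step 2: The test fails on blocks with comparable step sizes.* Choose $\Lambda\ge1$ such that $m_t/m_u\le\Lambda$ for all $j$ and all $t,u\in[t_j,t_{j+1}]$. Call $j$ *regular* if $\gamma_{t_j}\le2\Lambda^2\gamma_{t_{j+1}}$, and put $\nu_j=\gamma_{t_j}m_{t_j}^2$.

For large $j$, monotonicity of the step sizes gives $V_j\le C\nu_j$ and $\nu_{j+1}\le\Lambda^2\nu_j$. If $j$ is regular, then $\nu_j\le CV_j$. If it is not, then $\nu_{j+1}\le\nu_j/2$.

There are infinitely many regular indices, since otherwise $V_j$ would decay geometrically and (2) would hold. If $j$ is regular and $j+1,\ldots,j+k$ are not, then $V_{j+k}\le C2^{-k}V_j$. When $V_j\le1$, the run of irregular indices after $j$ thus contributes at most

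$$e^{-\epsilon/(CV_j)}\sum_{k\ge1}e^{-\epsilon(2^k-1)/C}$$

to the series in (2). If that series converged over the regular indices for every $\epsilon$, then $V_j$ would tend to zero along them, and (2) would follow. Consequently, for some $\epsilon_0>0$,

$$\sum_{j\text{ regular}}e^{-\epsilon_0/V_j}=\infty. \tag{11}$$

*Step 3: Perturbed chains.* For $|h|\le1/(2\|\delta\|_\infty)$, define

$$p_h(i,i')=p(i,i')\big(1+h\,\delta(i,i')\big).$$

Since $\sum_{i'}p(i,i')\delta(i,i')=0$, this defines a stochastic matrix $P_h$, and $P_h\ge P/2$ entrywise. A fixed power of $P_h$ therefore has entries bounded away from zero, so (4) holds for all these chains with common constants.

We mark steady–state quantities of $P_h$ with a superscript $h$. They are continuous in $h$. Dominated convergence shows that $H^h_t\to H$ as $t\to\infty$ and $h\to0$. Taking the steady–state expectation of $\delta(i_0,i_1)$ under $P_h$ gives

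$$\mu^h-\mu^*=h\sum_{i,i'}\pi^h(i)p(i,i')\delta(i,i')^2=h\sigma^2+o(h). \tag{12}$$

*Step 4: One of two perturbations moves the weights.* Fix $R\ge1$, $\epsilon>0$, and $v\in(0,1)$. For a large regular $j$, let $s=t_j$, and let $\mathcal I=\{s,\ldots,\bar s-1\}$ be the longest initial segment of $B_j$ with

$$U:=\sum_{t\in\mathcal I}\gamma_t^2m_t^2\le v .$$

Put $W=\sum_{t\in\mathcal I}\gamma_tm_t$. The numbers $\gamma_tm_t$ tend to zero, and on a regular block they are within a constant factor of one another. Hence, for large regular $j$,

$$U\ge\min\{V_j,v/2\},\qquad W\le Cm_s,\qquad|\mathcal I|/W^2\le C/U. \tag{13}$$

Moreover, $W\to\infty$. Indeed, $W\ge m_s/C$ if $\mathcal I=B_j$, and otherwise $W\ge v/(2\max_{t\in B_j}\gamma_tm_t)$.

Call the history up to time $s$ *typical* if $\|z_s-m_s\bar\phi\|\le m_s^{3/4}$. By (10), this has probability tending to one. Define the event

$$Q_j=\big\{\|\theta_t\|\le R\ \text{ and }\ \|r_t-r_s\|\le v\ \text{ for all }s\le t\le\bar s\big\}.$$

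Let $\Pr_h$ be the law obtained by continuing a given history with the matrix $P_h$. We claim that, if $v$ is small enough in terms of $R$ and $\epsilon$, then for all large regular $j$ and every typical history,

$$\Pr{}_h(Q_j)\le1/2\quad\text{for at least one of the values }h=\pm\epsilon/W. \tag{14}$$

In proving this, $o(1)$ denotes terms that vanish as $j\to\infty$, uniformly over typical histories, with $R,\epsilon,v$ fixed. For $t\in\mathcal I$, we have

$$z_t-m_t\bar\phi=w_{t,s}(z_s-m_s\bar\phi)+\sum_{s<u\le t}w_{t,u}(\phi(i_u)-\bar\phi).$$

By (5) for $P_h$, the expected norm of this vector under $\Pr_h$ is at most

$$m_s^{3/4}+C\sqrt{m_t}+m_t\|\bar\phi^h-\bar\phi\|=m_t\,o(1).$$

Let $\widetilde W=\sum_{t\in\mathcal I}\gamma_tq_{s,t}m_t$, so that $\widetilde W\ge e^{-2c}W$. Markov's inequality shows that, with $\Pr_h$–probability tending to one,

$$\sum_{t\in\mathcal I}\gamma_tq_{s,t}z_t=\widetilde W(\bar\phi+o(1)). \tag{15}$$

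Apply Lemmas 3(b) and 4 to $P_h$, with $Z_t=Mm_t$ and $x^2=\log(16K)$. Their conclusions hold together with probability at least $3/4$. If $\Pr_h(Q_j)>1/2$ and $j$ is large, there is therefore a path in $Q_j$ on which both conclusions and (15) hold.

On this path, consider Equation (6) for $P_h$, with $t=\bar s$. The left–hand side has norm at most $v$, and $\|\xi_{s,\bar s}\|\le CR\sqrt v$. The first sum is within $Cv+o(1)$ of

$$\psi=\Big(\sum_{t\in\mathcal I}\gamma_t\Big)H\theta_s .$$

In the second sum, replacing $\mu^h-\mu_t$ by $q_{s,t}(\mu^h-\mu_s)$ causes an error of at most $CW(\sum_{t\in\mathcal I}\gamma_t^2)^{1/2}\le C\sqrt v$. Using (15), we conclude that

$$\big\|\psi+\widetilde W(\mu^h-\mu_s)(\bar\phi+o(1))\big\|\le CR\sqrt v+o(1).$$

Since $\|\psi\|\le CR$ and $\bar\phi\ne0$, this forces $|\widetilde W(\mu^h-\mu_s)|\le CR$ for large $j$. Hence

$$\big\|\psi+\widetilde W(\mu^h-\mu_s)\bar\phi\big\|\le CR\sqrt v+o(1). \tag{16}$$

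The quantities $\psi$, $\widetilde W$, and $\mu_s$ do not depend on $h$ or on the continuation of the history. If (14) failed, we could subtract the two versions of (16) and use (12) to obtain

$$2\epsilon e^{-2c}\sigma^2\|\bar\phi\|\le CR\sqrt v+o(1).$$

This is false for small $v$ and large $j$, which proves (14).

*Step 5: Return to the original chain.* The likelihood ratio of $\Pr_h$ with respect to the original conditional law is $\mathcal L=\prod_{t\in\mathcal I}(1+h\delta(i_t,i_{t+1}))$. Since $\delta(i_t,i_{t+1})$ has conditional mean zero, successive conditioning and (13) give

$$E[\mathcal L^2|\mathcal F_s]\le\exp\big(h^2\|\delta\|_\infty^2|\mathcal I|\big)\le\exp(C_1\epsilon^2/U),$$

where $C_1$ does not depend on $R$, $\epsilon$, or $v$. Choose $\epsilon$ so that $C_1\epsilon^2=\epsilon_0$, and then choose $v$ as required for (14). For typical histories and large regular $j$, the Cauchy–Schwarz inequality and (14) yield

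$$\Pr(Q_j^c|\mathcal F_{t_j})\ge\tfrac14e^{-\epsilon_0/U}\ge\tfrac14e^{-2\epsilon_0/v}e^{-\epsilon_0/V_j}=:p_j .$$

By (11), the sum of $p_j$ over regular indices diverges. The expected fraction of its partial sums that comes from atypical histories tends to zero. The partial sums over typical histories therefore tend to infinity in probability and, being monotone, with probability 1.

We have $Q_j\in\mathcal F_{t_{j+1}}$, and we have shown that the sum of $\Pr(Q_j^c|\mathcal F_{t_j})$ diverges with probability 1. By Lévy's conditional Borel–Cantelli lemma, $Q_j$ fails infinitely often with probability 1. On the other hand, a path on which $r_t$ converges and $\sup_t\|\theta_t\|\le R$ belongs to $Q_j$ for all large regular $j$. Such paths thus have probability zero. Taking the union over integer $R$ completes the proof. **q.e.d.**

## 4 Approximation Error

When $\lambda_t\to1$ and (2) holds, Theorem 1 gives $\mathcal E(r_t)\to\min_r\mathcal E(r)$. We first show that the gain over a fixed $\lambda$ can be arbitrarily large, and we then bound the rate.

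### 4.1 The Cost of a Fixed Parameter

Poor fixed points of temporal–difference learning were exhibited by Bertsekas (1995). Here is an example in the present setting.

Let the chain move on a cycle of $n\ge3$ states, staying or advancing with probability $1/2$ each. Put $\omega=2\pi/n$, take the single basis function $\phi(k)=\cos\omega k$, and let $g=(I-P)J^*$ with $J^*(k)=\sin\omega k$. The two functions are centered and orthogonal, with equal norms. Hence $r^*_1=0$, and $\mathcal E(r)/\mathcal E(0)=\sqrt{1+r^2}$.

The function $e^{\mathrm i\omega k}$ is an eigenvector of $P$ with eigenvalue $\zeta=(1+e^{\mathrm i\omega})/2$. With $u=(1-\zeta)/(1-\lambda\zeta)$, Lemma 1 gives $r^*_\lambda=\operatorname{Im}u/\operatorname{Re}u$. For fixed $\lambda<1$, we have $u\sim-\mathrm i\omega/(2-2\lambda)$ as $n\to\infty$. Thus $\mathcal E(r^*_\lambda)/\mathcal E(r^*_1)\to\infty$.

### 4.2 The Error Bound

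In what follows, the constants implicit in almost sure $O(\cdot)$ bounds may depend on the problem and the sample path.

**Theorem 3** *Let Assumptions 1, 2, and 3(b) hold. Let $\gamma_t=(t+1)^{-\alpha}$ and $\lambda_t=1-(t+1)^{-\beta}$, where $0<2\beta<\alpha<1$. Then, with probability 1,*

$$\|r_t-r^*_1\|=O\big(t^{-\beta}+t^{\beta-\alpha/2}\sqrt{\log t}\big),$$

*and*

$$\mathcal E(r_t)^2=\min_r\mathcal E(r)^2+O\big(t^{-2\beta}+t^{2\beta-\alpha}\log t\big).$$

The first term reflects the finite horizon, and the second reflects noise magnified by the trace. The choice $\beta=\alpha/4$ balances their powers.

### 4.3 Proof of Theorem 3

Call a positive sequence $u_t$ *slow* if $u_{t+1}/u_t=1+o(\gamma_t)$. Sums, products, and powers of slow sequences are slow. For a slow sequence, $u_t/u_{t_j}\to1$ uniformly over $t\in[t_j,t_{j+1}]$.

**Lemma 5** *Let Assumptions 1, 2, 3(a), and 3(b) hold, and let $z_t$ have the form (3). Let $\gamma_t$, $Z_t\ge1$, and $\Delta_t$ be slow deterministic sequences. Suppose that $\|H_t-\sum_kL_k\|=O(\Delta_t)$ and that, with probability 1, $\|z_t\|\le Z_t$ for all large $t$. If*

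$$\omega_t=\Delta_t+Z_t\sqrt{\gamma_t\log t}$$

*tends to zero, then $\|r_t-r_1^*\|=O(\omega_t)$ with probability 1.*

**Proof:** Since $\gamma_t$ is slow, the increments of $1/\gamma_t$ tend to zero, and so $t\gamma_t\to\infty$. Thus $\log t$ and $\omega_t$ are slow. For large $t$, we also have

$$y_{t+1}/\gamma_{t+1}\le(1-c\gamma_t)\,y_t/\gamma_t+2c^2\gamma_t,$$

which gives $y_t=O(\gamma_t)$. By Lemma 3(a) with $x^2=2\log t$ and the Borel–Cantelli lemma, $|\mu_t-\mu^*|=O(\sqrt{\gamma_t\log t})$ with probability 1.

Theorem 2 now applies with $x_j^2=2\log(t_j+2)$ and $\epsilon_j=O(\omega_{t_j})$. Dividing its first inequality by $\omega_{t_{j+1}}$ shows that $\|r_{t_j}-r_1^*\|/\omega_{t_j}$ is bounded. Its second inequality covers the remaining times. **q.e.d.**

For the schedule in Theorem 3 and $k\le t$, the inequality $(t+1)/(t-k+1)\le k+1$ gives

$$1-w_{t,t-k}\le\sum_{u=t-k+1}^t(1-\lambda_u)\le k(k+1)(1-\lambda_t). \tag{17}$$

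Since $\|L_k\|\le C\rho^k$, we can take $\Delta_t=(t+1)^{-\beta}$ and $Z_t=M(t+1)^\beta$ in Lemma 5. This proves the first bound. The second follows from the Pythagorean identity

$$\mathcal E(r)^2=\mathcal E(r^*_1)^2+\|\mathcal P\Phi(r-r^*_1)\|_D^2 .$$

**q.e.d.**

## 5 Using Centered Traces

The obstruction in Theorem 1(c) comes from the component $m_t\bar\phi$ of the eligibility vector. In this section, we subtract an estimate of that component. Running means of the basis functions are also used, to form a baseline, by Sakha, Kamalapurkar, and Meyn (2026). We further reduce the bias by making the weights flatter at short lags, as is done with lag windows in spectral estimation (Parzen, 1957).

Fix an integer $N\ge1$, and maintain $N$ vectors, initially zero, according to

$$\zeta^1_t=\lambda_t\zeta^1_{t-1}+\phi(i_t),\qquad\zeta^l_t=\lambda_t\zeta^l_{t-1}+(1-\lambda_t)\zeta^{l-1}_{t-1},\quad l=2,\ldots,N .$$

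Let $\hat m_t$ be the sum of the $N$ scalars generated by the same recursions with $\phi(i_t)$ replaced by 1. In algorithm (1), replace the eligibility vector by

$$z_t=\sum_{l=1}^N\zeta^l_t-\frac{\hat m_t}{t+1}\sum_{s=0}^t\phi(i_s).$$

The memory and the work per transition are $O(NK)$.

**Theorem 4** *Let Assumptions 1, 2, and 3(b) hold. Let $\gamma_t=(t+1)^{-\alpha}$ and $\lambda_t=1-(t+1)^{-\beta}$, where $0<\beta<\alpha<1$. Then, with probability 1, this variant satisfies*

$$\|r_t-r^*_1\|=O\big(t^{-N\beta}+t^{(\beta-\alpha)/2}\log t\big).$$

Even with $N=1$, the range of convergent schedules widens from $\beta<\alpha/2$ to include all $\beta<\alpha$. With $\beta=\alpha/(2N+1)$, the rate is $t^{-\alpha N/(2N+1)}\log t$. Given $\epsilon>0$, a choice of $N$ and $\alpha$ that does not depend on the problem therefore yields the rate $t^{-1/2+\epsilon}$.

**Proof of Theorem 4**

Consider independent trials at times $s+1,\ldots,t$, with success probability $1-\lambda_u$ at time $u$. By induction, the coefficient of $\phi(i_s)$ in $\zeta^l_t$ is the probability of exactly $l-1$ successes. Let $\hat w_{t,s}$ be the probability of fewer than $N$ successes. Then $\hat m_t=\sum_s\hat w_{t,s}$, and $z_t$ has the form (3) with

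$$w_{t,s}=\hat w_{t,s}-\hat m_t/(t+1).$$

Another induction shows that each of the $N$ scalars making up $\hat m_t$ is at most $1/(1-\lambda_t)$. Hence $\hat m_t\le N(t+1)^\beta$.

We have $\sum_sw_{t,s}=0$ and $\sum_sw_{t,s}^2\le\sum_s\hat w_{t,s}^2\le\hat m_t$. Thus $z_t=\sum_sw_{t,s}(\phi(i_s)-\bar\phi)$. By (5) and the Borel–Cantelli lemma, with probability 1, for all large $t$,

$$\|z_t\|\le Z_t:=C(t+1)^{\beta/2}\sqrt{\log(t+2)} .$$

A union bound over sets of $N$ trials, together with the second inequality in (17), gives

$$1-\hat w_{t,t-k}\le\big(k(k+1)(1-\lambda_t)\big)^N .$$

It follows that $\|H_t-\sum_kL_k\|=O(t^{-N\beta}+t^{\beta-1})$. Since $\beta-1\le(\beta-\alpha)/2$, Lemma 5 gives the result. **q.e.d.**

## 6 Conclusion

The approximation loss of average cost TD($\lambda$) can be removed within a single run, without regeneration and without knowledge of the mixing time. It suffices to let $\lambda_t$ approach one subject to Assumption 3 and the test (2). For nonincreasing step sizes, the same test is necessary in every nondegenerate problem, so the boundary between convergence and nonconvergence does not depend on the chain.

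We end with three remarks on the scope of the results.

1. Assumption 2 is not needed for convergence of $\mathcal P\Phi r_t$. Let the columns of $O$ be an orthonormal basis for the orthogonal complement of the null space of $\mathcal P\Phi$. All differences $\phi(i')-\phi(i)$ lie in this complement. Hence $O'r_t$ follows algorithm (1) with basis functions $O'\phi$, which satisfy Assumption 2, and $\mathcal P\Phi r_t=\mathcal P\Phi OO'r_t$.

2. The condition $\bar\phi\ne0$ cannot be dropped from Theorem 1(c). If $\bar\phi=0$, the bound on $\|z_t\|$ in Section 5 holds for algorithm (1) itself, and Lemma 5 gives convergence for all $0<\beta<\alpha<1$. We have not determined the exact test in this case, or for step sizes that are not monotone.

3. The rates in Theorems 3 and 4 are asymptotic upper bounds. Mixing no longer affects the quality of the limit, but it still enters the constants in these bounds.
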